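# A Short Convergence Proof for Decentralized Learning of Generalized Quantal Response Equilibrium

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the main theorem of Zhao, Shukla, Jain and Subramanian (2025) on learning a Generalized Quantal Response Equilibrium (GQRE) by a smoothened Frank–Wolfe algorithm. It asserts that, for every smoothing parameter $\eta>0$, the expected gap is $O(\log T/T)$ and the gap tends to zero in probability. Both assertions are false in this generality, and we give a counterexample to each. We then give a short, self-contained proof of both for $\eta$ below an explicit threshold, keeping the algorithm, its schedules and the assumptions on the game. The proof uses one drift inequality, one Taylor expansion and one scalar recursion. It removes the logarithm, and for somewhat smaller $\eta$ it gives the rate $O(1/T^2)$.

## 1 Introduction

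Agents in a repeated game often see only samples of their own payoffs, and they may trade payoff against a private preference over mixed strategies. Zhao et al. (2025) model such agents by GQRE and propose an independent learning rule for them. Each agent reweights its strategy by exponentiated payoff estimates at temperature $\eta$, and takes a Frank–Wolfe step towards the result. Their main theorem bounds a smoothened gap $V$ at the last iterate, with no condition on $\eta$.

That theorem cannot be proved as stated, because it is false. Its proof contains a sign error (Appendix B), and each of its two conclusions needs a restriction on $\eta$ (Section 4). In this paper we supply such a restriction and prove the resulting theorem.

The gap is itself a relative entropy. We add to it a multiple of the relative entropy of the equilibrium with respect to the current strategy. The sum has negative drift up to the boundary of the strategy space, and its exponential satisfies a linear recursion in expectation. Sampling and projection errors are handled together as one perturbation. The proof needs no Fenchel duality, concentration inequality or stochastic approximation theorem.

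Our contributions are: (i) an elementary proof of the claimed guarantee, without the logarithm, for $\eta$ below an explicit threshold (Theorem 3.1); (ii) from the same proof, rates up to $T^{-2}$ for both the gap and the squared distance to equilibrium; and (iii) counterexamples to the unrestricted statement (Propositions 4.1 and 4.2).

**Related Work.** The algorithm, the gap function and the variance estimate are due to Zhao et al. (2025), and we know of no other analysis of their algorithm. For monotone variational inequalities, Chen and Mazumdar (2024) prove last-iterate rates for a generalized Frank–Wolfe method with a smoothed oracle. With an exact linear oracle, Hough (2026) proves convergence and Harks (2026) proves rates on polytopes. The rule studied here differs from these because its smoothing is centered at the current iterate. Its mean dynamic is the imitative logit dynamic (see Sandholm, 2010).

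Our tools have classical precedents. Gap functions are standard Lyapunov functions for best-response dynamics, as is relative entropy for replicator dynamics (Hofbauer and Sandholm, 2009). The Euclidean analogue of our sum, the regularized gap of Fukushima (1992) plus the squared distance to the solution, is used for projection dynamics (see Xia et al., 2002). Exponentiating a function with negative drift is a familiar device (Hajek, 1982), and our last recursion is of the type studied by Chung (1954). We do not invoke any result from these works.

## 2 Generalized Quantal Response Equilibrium

**Notation.** Player $i\in[N]$ has a finite action set $A_i$, a payoff $u_i$ with values in $[0,1]$, a weight $\lambda_i>0$ and a convex penalty $f_i$. Put $m=\max_i|A_i|$ and $X=\prod_i\Delta(A_i)$. A profile $\pi\in X$ is one vector with a block for each player, and the index $a$ runs over all its coordinates. Products, quotients and logarithms of vectors are coordinatewise, $\|\cdot\|$ is the Euclidean norm, and $\mathrm{KL}(x\|y)=\sum_a x_a\log(x_a/y_a)$.

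We write $v\equiv w$ if $v-w$ is constant on each block. In that case $v$ and $w$ have the same inner product with any difference of two profiles.

**Definition 2.1 (GQRE).** A GQRE is a Nash equilibrium of the game with utilities $\lambda_iu_i(\pi)-f_i(\pi_i)$.

Let $F$ be the vector field with blocks $F_i=\nabla_{\pi_i}(\lambda_iu_i-f_i)$, and let $H$ be its Jacobian. The following assumptions are those of Zhao et al., who state the third in the text after the second.

**Assumption 2.1.** $F$ and $H$ are Lipschitz on $X$.

**Assumption 2.2.** $H+H^\top$ is negative definite throughout $X$.

**Assumption 2.3.** The GQRE $\pi^*$ is fully mixed, that is, $p:=\min_a\pi^*_a>0$.

By compactness, there is $\mu>0$ with $v^\top H(\pi)v\le-\mu\|v\|^2$ for all $v$ and all $\pi\in X$. First-order optimality at the fully mixed profile $\pi^*$ gives $F(\pi^*)\equiv0$. Integrating $H$ along the segment from $\pi^*$ to $\pi$ therefore gives

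$$\langle\pi-\pi^*,F(\pi)\rangle\le-\mu\|\pi-\pi^*\|^2.\tag{1}$$

## 3 Computing a GQRE

**Gradient access via bandit feedback.** The schedules are

$$\gamma_t=\frac1{t+1},\qquad \epsilon_t=\frac{\gamma_t}{m},\qquad M_t=\Big\lceil\frac1{\epsilon_t\gamma_t^2}\Big\rceil .$$

In round $t$, a simulator draws $M_t$ independent action profiles $\mathbf a^1,\dots,\mathbf a^{M_t}$ from $\pi_{t-1}$. For $a\in A_i$, player $i$ forms the following unbiased estimate of $F_a(\pi_{t-1})$:

$$\hat F_{t,a}=\frac{\lambda_i}{M_t\,\pi_{t-1,a}}\sum_{k=1}^{M_t}u_i(\mathbf a^k)\mathbf 1\{a_i^k=a\}-\partial_af_i(\pi_{t-1,i}).$$

**Algorithm 1 (Zhao et al., 2025).** Fix $\eta>0$ and a fully mixed $\pi_0$. For $t=1,2,\dots$, each player does the following on its own block.

1. Form the distribution $\tilde s_t\propto\pi_{t-1}\exp(\hat F_t/\eta)$.
2. Let $\hat s_t$ be its Euclidean projection onto the distributions whose entries are all at least $\epsilon_t$.
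3. Set $\pi_t=\pi_{t-1}+\gamma_t(\hat s_t-\pi_{t-1})$.

(The source prints "arg max" in step 2, but its closed-form solution and its analysis use the projection.)

**Smoothened Gap.** For $a\in A_i$, define

$$Z_i=\sum_{b\in A_i}\pi_be^{F_b(\pi)/\eta},\qquad r_a=\frac{e^{F_a(\pi)/\eta}}{Z_i},\qquad s_a=\pi_ar_a .$$

Thus $s=s(\pi)$ is the output of step 1 under exact feedback, and $\log r\equiv F/\eta$. The gap is

$$V(\pi)=\eta\sum_i\log Z_i-\langle\pi,F(\pi)\rangle=\eta\,\mathrm{KL}(\pi\|s),\tag{2}$$

and $R(T)=\mathbb E[V(\pi_T)]$. Zhao et al. claim that, for every $\eta>0$,

$$R(T)\le\frac{C_7+C_6\log T}{T}\qquad\text{and}\qquad V(\pi_T)\to0\ \text{ in probability}.\tag{$\star$}$$

**Theorem 3.1 (Last-iterate guarantee).** *Let Assumptions 2.1–2.3 hold, let $0<\alpha\le2$, and suppose that*

$$0<\eta<\frac{\mu p^2}{3+8\alpha}.$$

*There is a constant $C$, depending only on the game, $\eta$ and $\alpha$, such that for all $T\ge1$,*

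$$R(T)\le\frac{C}{T^\alpha}\qquad\text{and}\qquad\mathbb E\|\pi_T-\pi^*\|^2\le\frac C{T^\alpha}.$$

*Moreover, $V(\pi_T)\to0$ in probability, and almost surely if $\alpha>1$.*

In particular, $(\star)$ holds with $C_6=0$ when $\eta<\mu p^2/11$, and $R(T)=O(T^{-2})$ when $\eta<\mu p^2/19$.

The full proof is in Appendix A. It uses the Lyapunov function

$$W(\pi)=\mathrm{KL}(\pi\|s)+\Big(1+\frac1p\Big)\mathrm{KL}(\pi^*\|\pi).\tag{3}$$

The first term can rise when a rarely played action gains probability, and the second term offsets that rise. The expectation of $e^{W}-1$ then contracts at each late step, up to an error $O(\gamma_t^3)$.

## 4 Counterexamples

**Games:** The first two examples have two players and $u_1=u_2=0$. The feedback is then exact, so Algorithm 1 is deterministic.

**Proposition 4.1 (The rate can fail).**

*(a) Give each player an even number $m$ of actions, and let $f_i(\pi_i)=\frac\mu2\|\pi_i\|^2$. Then Assumptions 2.1–2.3 hold with $p=1/m$. If $k:=\mu p/\eta\le1$, there is a fully mixed $\pi_0$ for which*

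$$R(T)\ge\frac{\eta k^2}{16}\,(T+1)^{-2k}.$$

*Hence the rate in $(\star)$ fails whenever $\eta>2\mu p$.*

*(b) There is a game satisfying Assumptions 2.1 and 2.2, but not 2.3, in which the rate in $(\star)$ fails for every $\eta>0$.*

For instance, $m=2$, $\mu=1/2$ and $\eta=1$ in (a) give $R(T)\ge 1/(256\sqrt{T+1})$.

**Proposition 4.2 (Convergence can fail).** *For every $\eta>0$, there is a five-player, two-action game satisfying Assumptions 2.1–2.3 in which $\liminf_T V(\pi_T)>0$ with positive probability. In this game $V(\pi_T)$ does not tend to zero in probability.*

The proofs are in Appendix C. They play no part in the proof of Theorem 3.1.

## 5 Conclusions

The guarantee $(\star)$ is false for unrestricted smoothing. For small smoothing it holds in a stronger form and has a short proof. We have not found the exact threshold: $\eta<\mu p^2/11$ always suffices, while $\eta>2\mu p$ can fail. We have also not optimized the constant $C$, which may be large when $\eta$ is small.

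## Appendix A. Proof of Theorem 3.1

Throughout, $C$ denotes a constant that may change from line to line and does not depend on $t$, $\pi$ or $\pi_0$. For a fully mixed $\pi$, put

$$d=s-\pi=\pi(r-1),\qquad h=\pi-\pi^*,\qquad Q=\frac{\|d\|^2+\|h\|^2}{p^2},\qquad\kappa=\frac{\mu p^2}{\eta}-3 .$$

Differentiating (2) gives $\nabla V=H^\top d+\eta r-F$. Also $\nabla\mathrm{KL}(\pi^*\|\pi)=-\pi^*/\pi\equiv h/\pi$. Hence

$$\nabla W\equiv g:=\frac1\eta H^\top d+(r-1-\log r)+\Big(1+\frac1p\Big)\frac h\pi.\tag{4}$$

**Lemma A.1 (Drift).** *For every fully mixed $\pi$, we have $\langle g,d\rangle\le-\kappa Q$ and $1-e^{-W}\le8Q$.*

*Proof.* By (4),

$$\langle g,d\rangle=\frac1\eta d^\top Hd+\Big[\langle h,r-1\rangle-\langle d,\log r\rangle\Big]+\sum_a\frac{d_a^2+d_ah_a/p}{\pi_a}.$$

The first term is at most $-\mu\|d\|^2/\eta$.

For the bracket, note that $\langle\pi,r-1\rangle=0$ and $\langle s,\log r\rangle=\mathrm{KL}(s\|\pi)\ge0$. Therefore

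$$\langle h,r-1\rangle=-\langle\pi^*,r-1\rangle\le-\langle\pi^*,\log r\rangle,\qquad-\langle d,\log r\rangle\le\langle\pi,\log r\rangle .$$

By (1), the bracket is at most $\langle h,\log r\rangle=\langle h,F\rangle/\eta\le-\mu\|h\|^2/\eta$.

For the sum, fix a coordinate and drop its index. The identity $\frac1\pi=\frac1{\pi^*}-\frac h{\pi^*\pi}$ and the bound $d/\pi\ge-1$ give

$$\frac{d^2+dh/p}{\pi}=\frac{d^2}{\pi^*}+\Big(\frac1p-\frac d{\pi^*}\Big)\frac{dh}\pi,\qquad\frac{dh}\pi=\frac{dh-h^2d/\pi}{\pi^*}\le\frac{|dh|+h^2}p.$$

Since $|d|\le1$, the factor in parentheses lies in $[0,2/p]$. So the summand is at most $d^2/p+2(|dh|+h^2)/p^2\le3(d^2+h^2)/p^2$. Adding the three bounds proves the first claim.

The second claim is trivial if $Q\ge1/8$. Otherwise $|d_a|+|h_a|\le p/2$ for every $a$, so $\pi_a,s_a\ge p/2$. The inequality $\mathrm{KL}(x\|y)\le\sum_a(x_a-y_a)^2/y_a$ then gives

$$1-e^{-W}\le W\le\frac2p\|d\|^2+\frac4{p^2}\|h\|^2\le4Q.\qquad\square$$

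Write $\mathbb E_t$ for expectation given the rounds before $t$, and put

$$\xi_t=\hat s_t-s(\pi_{t-1}),\qquad\rho_t=\frac{\gamma_t}{\min_a\pi_{t-1,a}}.$$

**Lemma A.2 (Noise).** *For every $\eta>0$ and $t\ge2$, we have $\rho_t\le\big(\sum_{k<t}\epsilon_k\big)^{-1}$ and $\mathbb E_t\|\xi_t\|^2\le C\gamma_t^2$. In particular, $\rho_t\to0$ uniformly over sample paths.*

*Proof.* The first bound follows from $t\pi_{t-1}=\pi_0+\sum_{k<t}\hat s_k$.

Since payoffs lie in $[0,1]$, the conditional variance of $\hat F_{t,a}$ is at most $\lambda_i^2/(M_t\pi_{t-1,a})\le\lambda_i^2\rho_t\gamma_t^2$. Step 1 is $1/\eta$-Lipschitz in $\hat F_t$, because its Jacobian on each block is $(\operatorname{diag}\tilde s-\tilde s\tilde s^\top)/\eta$. Step 2 moves each block by at most $2\gamma_t$, because mixing in the uniform distribution with weight $\gamma_t$ already gives a feasible point. These three facts give the second bound. $\square$

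**Proof of Theorem 3.1.** The hypothesis on $\eta$ says that $\kappa>8\alpha$. Fix $\beta$ with $\alpha<\beta<\kappa/8$. Take $t$ large enough that $\rho_t\le1/2$ on every sample path, and abbreviate $\pi_{t-1},\gamma_t,\rho_t,\xi_t$ to $\pi,\gamma,\rho,\xi$.

*Step 1: Taylor expansion.* The update reads $\pi_t=\pi+\pi x$, where

$$x=\gamma\,(r-1+\xi/\pi),\qquad\|x\|_\infty\le\rho\le\tfrac12 .$$

By (3),

$$e^{W(\pi_t)-W(\pi)}=e^{[V(\pi+\pi x)-V(\pi)]/\eta}\prod_a(1+x_a)^{-(1+1/p)\pi^*_a}.$$

Since $F$ is bounded, each $Z_i$ is bounded away from zero on $X$. Thus $V$, $r$ and $\log r$ are smooth functions of $(\pi,F(\pi))$, and by Assumption 2.1 they have Lipschitz derivatives on all of $X$. The right side above therefore has a Lipschitz gradient in $x$ on the convex set $\{x:\pi+\pi x\in X,\ \|x\|_\infty\le1/2\}$, uniformly in $\pi$. Expanding at $x=0$ gives

$$e^{W(\pi_t)-W(\pi)}\le1+\gamma\langle g,d+\xi\rangle+C\|x\|^2.\tag{5}$$

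*Step 2: The error terms.* The functions $d$, $r-1$ and $\log r$ are Lipschitz on $X$ and vanish at $\pi^*$, so their norms are at most $C\|h\|$. By (4), $\|g\|\le C\|h\|/\min_a\pi_a$. Lemma A.2 now yields

$$\mathbb E_t|\langle g,\xi\rangle|\le C\rho\|h\|,\qquad\mathbb E_t\|x\|^2\le C\gamma^2(\|h\|^2+\rho^2).$$

From $p\le\min_a\pi_a+\|h\|$ we get $p\rho\le\gamma+\rho\|h\|$. Substitute this for $\rho$ in both bounds, and use $\gamma\le\rho\le1/2$ and $\|h\|^2\le Q$. Then (5) and Lemma A.1 give

$$\mathbb E_t\,e^{W(\pi_t)-W(\pi)}\le1-\kappa\gamma Q+C\gamma\big(\gamma\sqrt Q+\rho Q+\gamma^2\big).$$

By the AM–GM inequality, $C\gamma\sqrt Q\le\frac12(\kappa-8\beta)Q+C'\gamma^2$. By Lemma A.2, $C\rho\le\frac12(\kappa-8\beta)$ after a deterministic time. From then on,

$$\mathbb E_t\,e^{W(\pi_t)-W(\pi)}\le1-8\beta\gamma Q+C\gamma^3\le1-\beta\gamma\big(1-e^{-W(\pi)}\big)+C\gamma^3.\tag{6}$$

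*Step 3: The recursion.* Let $y_t=\mathbb E\,e^{W(\pi_t)}-1\ge0$. By the first bound of Lemma A.2, each $y_t$ with $t\ge1$ is bounded independently of $\pi_0$. Multiplying (6) by $e^{W(\pi)}$ and taking expectations gives

$$y_t\le(1-\beta\gamma_t+C\gamma_t^3)\,y_{t-1}+C\gamma_t^3 .$$

Put $z_t=(t+1)^\alpha y_t$ and $c=(\beta-\alpha)/2$. We have $(1+1/t)^\alpha=1+\alpha\gamma_t+O(\gamma_t^2)$ and $\alpha\le2$. So, for all large $t$,

$$z_t\le(1-c\gamma_t)z_{t-1}+C\gamma_t\le\max\{z_{t-1},C/c\}.$$

Hence $y_T\le CT^{-\alpha}$ for all $T\ge1$.

Finally, $W\le e^W-1$ and $V\le\eta W$, and Pinsker's inequality gives $\|h\|^2\le2W$. This proves both bounds. Markov's inequality gives convergence in probability. If $\alpha>1$, then $\sum_T V(\pi_T)$ has finite expectation, so $V(\pi_T)\to0$ almost surely. $\blacksquare$

## Appendix B. Gap Function Analysis

The noiseless drift of the gap alone is

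$$\langle\nabla V,d\rangle=-V+d^\top Hd+\eta\Big(\sum_a\frac{d_a^2}{\pi_a}-\mathrm{KL}(s\|\pi)\Big).$$

Appendix A of Zhao et al. calls this quantity $G$ and bounds it by $-V$. The convexity inequality used there takes $\partial\,\mathrm{KL}(x\|y)/\partial y_a$ to be $x_a/y_a$, but this derivative is $-x_a/y_a$. The last term above is in fact always nonnegative, so it cannot be discarded. The second term of (3) is what controls it.

## Appendix C. Proofs of Propositions 4.1 and 4.2

### C.1 Proof of Proposition 4.1

For $k\in[0,1]$, Bernoulli's inequality gives

$$\prod_{t=1}^T(1-k\gamma_t)\ge\prod_{t=1}^T(1-\gamma_t)^k=(T+1)^{-k}.\tag{7}$$

(a) Here $F(\pi)=-\mu\pi$ and $H=-\mu I$, and $\pi^*$ is uniform. Suppose that both players put probability $p(1+z)$ on each of half their actions and $p(1-z)$ on each of the rest, with $0<z\le1/2$. Then $s$ has the same form, with parameter

$$\sigma=\frac{z-\tau}{1-z\tau},\qquad\tau=\tanh(kz).$$

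Since $\frac23kz\le\tau\le kz\le z$,

$$\frac{kz}2\le z-\sigma=\frac{\tau(1-z^2)}{1-z\tau}\le kz.$$

All entries of $s$ are thus at least $p/2\ge\epsilon_t$, so the projection does nothing. Starting from $z_0=1/2$, we get $(1-k\gamma_t)z_{t-1}\le z_t\le z_{t-1}$, and (7) gives $z_T\ge\frac12(T+1)^{-k}$. By (2) and Pinsker's inequality for each player, $V\ge\eta(z-\sigma)^2\ge\eta k^2z^2/4$. The bound follows.

(b) Take two actions and $f_i(\pi_i)=\frac12\|\pi_i-(2,-1)\|^2$, so that $H=-I$ and $\pi_i^*=(1,0)$. At $\pi_i=(1-x,x)$ with $x\le1/2$, the second action has

$$r_2=\frac1{(1-x)e^{(2+2x)/\eta}+x}\in\Big[e^{-4/\eta},\ \frac2{1+e^{2/\eta}}\Big]\subset(0,1).$$

The projection replaces $xr_2$ by $\max\{xr_2,\epsilon_t\}\le1/2$. Start both players at $x_0=1/2$, and put $k=1-e^{-4/\eta}<1$. Then $(1-k\gamma_t)x_{t-1}\le x_t\le1/2$, so $x_T\ge\frac12(T+1)^{-k}$ by (7). Finally, $V=\eta\sum_a\pi_a(r_a-1-\log r_a)\ge c_\eta x$ for some $c_\eta>0$. $\blacksquare$

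### C.2 Proof of Proposition 4.2

Scaling $\eta$, the $\lambda_i$ and the $f_i$ by a common factor leaves the iterates unchanged, so take $\eta=1$. We construct a trapping region away from the equilibrium, using a resonance between the frequencies $1$ and $2$.

**The game.** Index the players by $j\in\mathbb Z_5$ and their actions by $1,2$, and write $\pi_j(1)=\frac14+y_j$. Let $\zeta$ be a primitive fifth root of unity, and let $\nu=(1+2\mathrm i)/20$. Let $B$ be the real circulant matrix with eigenvalues $-1$, $\mathrm i$ and $2\mathrm i-\nu$ on the vectors $(1)_j$, $(\zeta^j)_j$ and $(\zeta^{2j})_j$, and the conjugate eigenvalues on their conjugates. Since $B$ is normal, $B+B^\top\preceq0$.

We choose $\delta>0$ small, then a common weight $\lambda$ large, then $D$ large. Define

$$u_j(\mathbf a)=\frac34+\frac{16}{3\lambda}\mathbf 1\{a_j=1\}\sum_{k\ne j}B_{jk}\Big(\mathbf 1\{a_k=1\}-\frac14\Big),$$

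$$f_j(\pi_j)=\frac{16}3\Big[\frac{(\delta^2-B_{jj})y_j^2}2+\frac{y_j^6}{6\delta^2}\Big]+D\big(\pi_j(1)+\pi_j(2)-1\big)^2 .$$

Each $f_j$ is a convex polynomial, and $u_j\in[\frac12,1]$ for large $\lambda$. On $X$,

$$F_j(1)-F_j(2)=\tfrac{16}3G_j(y),\qquad G(y)=By-\delta^2y-\delta^{-2}y^5 .$$

The Jacobian of $G$ has negative definite symmetric part. Hence the quadratic form of $H$ is negative definite on vectors with zero block sums. The term with $D$ has zero gradient on $X$, and it subtracts $2D$ times the squared block sums from this form. By compactness, Assumption 2.2 holds for large $D$. Assumption 2.1 is clear, and the GQRE $y=0$ is fully mixed.

**The trapping region.** In log-odds, the equation $\dot\pi=s(\pi)-\pi$ reads $\ell(y+\dot y)-\ell(y)=G(y)$, where

$$\ell(y)=\frac3{16}\log\frac{1+4y}{1-4y/3}=y+by^2+cy^3+O(y^4),\qquad b=-\frac43,\quad c=\frac{112}{27}.$$

Introduce coordinates $z,v\in\mathbb C$ and $w\in\mathbb R$ by

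$$y_j=2\operatorname{Re}\big(\delta z\zeta^j+\delta^2v\zeta^{2j}\big)+\delta^2w.$$

The following estimates are uniform for bounded $(z,v,w)$ as $\delta\to0$. Both $y$ and $G(y)$ are $O(\delta)$, hence so is $\dot y$, and

$$\dot y=G(y)-b\big[(y+\dot y)^2-y^2\big]-c\big[(y+\dot y)^3-y^3\big]+O(\delta^4).$$

In particular $\dot y=By+O(\delta^2)$. Thus $\dot v$ and $\dot w$ are bounded, and $Z:=z+\dot z=(1+\mathrm i)z+O(\delta)$. Comparing the coefficients of $\zeta^{2j}$, $1$ and $\zeta^j$ gives

$$\dot v=(2\mathrm i-\nu)v+b(1-2\mathrm i)z^2+O(\delta),\qquad\dot w=-w-2b|z|^2+O(\delta),$$

$$\begin{aligned}\dot z=\mathrm iz-\delta^2\Big\{z+10|z|^4z&+2b\big[\bar Z(v+\dot v)-\bar zv+Z(w+\dot w)-zw\big]\\&+3c\big[|Z|^2Z-|z|^2z\big]\Big\}+O(\delta^3).\end{aligned}\tag{8}$$

Put $\theta=b(1-2\mathrm i)/\nu$, $\tilde v=v-\theta z^2$ and $\tilde w=w+2b|z|^2$. Then

$$\dot{\tilde v}=(2\mathrm i-\nu)\tilde v+O(\delta),\qquad\dot{\tilde w}=-\tilde w+O(\delta).\tag{9}$$

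Consider the compact set

$$S=\{1\le|z|^2\le4,\ \ |\tilde v|^2\le\delta,\ \ \tilde w^2\le\delta\}.$$

On $S$ we have $\dot v=2\mathrm iv+O(\sqrt\delta)$ and $\dot w=O(\sqrt\delta)$. Up to $O(\sqrt\delta)$, the two square brackets in (8) therefore equal $(2+\mathrm i)\theta|z|^2z+\mathrm iwz$ and $(1+2\mathrm i)|z|^2z$. Since $2b\operatorname{Re}[(2+\mathrm i)\theta]+3c=-16b^2+3c=-16$, we obtain

$$\operatorname{Re}(\dot z/z)=\delta^2\big(-1+16|z|^2-10|z|^4+O(\sqrt\delta)\big).$$

For small $\delta$, this is positive at $|z|=1$ and negative at $|z|=2$. Together with (9) and $\operatorname{Re}\nu>0$, it shows that the vector field points strictly inward at every active constraint of $S$.

Fix such a $\delta$, small enough also that $|y_j|\le1/20$ and $\dot z\ne0$ on $S$. Then $s\ne\pi$ on $S$, so $\min_SV>0$ by (2).

**Staying in $S$.** By compactness, there is $\omega>0$ such that $\pi_{t-1}\in S$, $\gamma_t\le\omega$ and $\|\xi_t\|\le\omega$ imply $\pi_t\in S$. Indeed, such a step moves away from every nearly active constraint and is too short to reach any other. By Lemma A.2 and Chebyshev's inequality, the conditional probability of $\|\xi_t\|>\omega$ is $O(t^{-2})$. So an iterate that lies in $S$ at a sufficiently late time stays there forever with conditional probability at least $1/2$.

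**Reaching $S$.** In any round, and for any pure profile $\mathbf a$, all $M_t$ samples equal $\mathbf a$ with positive probability. On that event, with $q=\pi_{t-1,j}(a_j)$, the odds of $a_j$ under $\tilde s_t$ are at least

$$q\exp\Big(\frac\lambda{2q}-C_\delta\Big)\ge\frac\lambda2e^{-C_\delta}.$$

Here $C_\delta$ bounds the difference between the two partial derivatives of $f_j$ on the simplex. Choose $\lambda$ so that the right side is at least $9$. Once $\epsilon_t\le1/10$, the event then gives $\hat s_{t,j}(a_j)\ge9/10$ for every $j$.

Fix an interior point $\bar y$ of $S$. In each round, select $a_j=1$ if $y_j\le\bar y_j$ and $a_j=2$ otherwise. Along this sequence of events, once $\epsilon_t\le1/10$,

$$|y_{t,j}-\bar y_j|\le\max\big\{|y_{t-1,j}-\bar y_j|-\gamma_t/10,\ \gamma_t\big\}.$$

Since $\gamma_t\downarrow0$ and $\sum_t\gamma_t=\infty$, this path tends to $\bar y$. Each finite part of it has positive probability, so $\mathbb P(\pi_t\in S)>0$ for every large $t$.

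Hence, with positive probability, $\pi_T\in S$ for all large $T$. On that event $\liminf_TV(\pi_T)\ge\min_SV>0$. $\blacksquare$
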